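# Near-Optimal Memory-aware Scheduling for Networks with Few Parallel Branches via Iterative Block Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel branches are the main obstacle to minimizing the peak memory of a neural network by operator scheduling. For $n$ operators on $w$ parallel branches, dynamic programming visits up to $(n/w+1)^w$ states. We show that this cost is essentially unavoidable for exact scheduling, and that any fixed tolerance removes it. We give a deterministic algorithm that finds a schedule within a factor $1+\varepsilon$ of the optimum in time $(w/\varepsilon)^{O(w)}$ times a fixed polynomial, for arbitrary wiring and tensor sizes. The algorithm fuses sub-graphs that need not be isolated, and a counting theorem shows that few such sub-graphs exist. Under the Strong Exponential Time Hypothesis, exact scheduling needs time $n^{w-2-o(1)}$, and the exponent $O(w)$ of our algorithm is optimal.

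## I. Introduction

Whether a deep neural network fits on a small device often depends on the order in which its operators run. Finding the order with the least peak memory is NP-hard [4]. Under the Small Set Expansion conjecture, it is hard to approximate within any constant [5]. Practical schedulers therefore exploit the structure of the network. SERENITY [2] runs a dynamic program over sets of executed operators, and HMCOS [3] applies it hierarchically.

Zhong et al. [1] traced the poor scalability of these methods on multi-scale networks to parallel branches, and proposed two remedies. The first fuses a sub-graph whose intermediate footprints are at least those at its two ends. It preserves optimality, but requires a single input and a single output. The second partitions the graph along small cuts, and has no guarantee.

This leaves open what parallel branches really cost. Their number is the *width* $w$ of the graph, the largest number of operators no two of which depend on each other. Adding stages to a multi-scale network increases $n$ but not $w$, so one wants to keep $w$ out of the exponent of $n$. Small width limits neither the treewidth nor the number of live tensors: a densely connected chain has width one.

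Below, poly denotes a polynomial in the input length whose degree is independent of $w$ and $\varepsilon$.

**Theorem I.1.** *Given a computation graph of width $w$ and $0<\varepsilon\le 1/2$, a schedule with peak memory at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $(w/\varepsilon)^{O(w)}\,\mathrm{poly}$.*

To our knowledge, no constant ratio was previously known in time $g(w)\,\mathrm{poly}$ for any function $g$. Our contributions are as follows.

- **Runtime bottleneck.** Exact scheduling is W[2]-hard in $w$. Under standard hypotheses, the dynamic program is optimal up to an additive constant in the exponent, and Theorem I.1 is optimal up to a constant factor in the exponent.
- **Fusion without isolation.** We define *blocks*, which satisfy a fusion condition like that of [1] but may have any number of inputs and outputs. Iterated block fusion finds an optimal schedule of every graph.
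- **Block counting.** Under an integer budget $K$, only $n^2(2wK)^{O(w)}$ blocks need to be distinguished. This is the main technical step. Rounding the tensor sizes then gives Theorem I.1.
- **Partitioning with a guarantee.** Recursive partitioning along near-minimum cuts gives a slower approximation scheme that works for every nonnegative submodular memory model.

## II. Preliminaries

**Definition 1 (Computation Graph).** A computation graph is a directed acyclic graph on a set $V$ of $n$ operators. Operator $v$ produces a tensor of size $s(v)$, which its out-neighbors read, and uses extra memory $e(v)$ while running. Both are nonnegative integers written in binary. A *schedule* is a topological order. A *state* is a set of operators closed under taking ancestors.

Our algorithms also allow several output tensors per operator. Network inputs and outputs are modeled by an added first and last operator.

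**Definition 2 (Memory Footprint).** The *transient footprint* $t(X)$ of a state $X$ is the total size of the tensors produced in $X$ that have a reader outside $X$. Running $v$ from $X$ has *stable footprint* $t(X)+s(v)+e(v)$. The *peak* of a schedule is its largest stable footprint.

**Definition 3 (Branches).** By Dilworth's theorem, a graph of width $w$ has a partition into chains $Q_1,\dots,Q_w$ of the ancestor order, computable in polynomial time. We call them *branches*. A state $X$ is determined by the numbers $X_j=|X\cap Q_j|$.

Union and intersection act on these numbers as maximum and minimum. Hence the intersection of any nonempty family of states is the intersection of at most $w$ of them.

For states $S\subseteq T$, the *interval* $[S,T]$ is the set of states between them. We write $X+v$ and $X-v$ for adding and removing an operator. A function $f$ on states is *submodular* if
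$$f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y). \tag{1}$$
Such a function can be minimized over an interval in polynomial time [7]. The states of an interval that contain one given operator and omit another again form an interval, if there are any. So an inclusion-maximal chain of minimizers can also be found in polynomial time.

**Problem (Memory-aware Scheduling).** Find a schedule of minimum peak. This minimum is denoted by $\mathrm{OPT}$.

## III. Runtime Bottleneck of Parallel Branches

We first show that no fusion rule or solver can make parallel branches cheap while remaining exact. ETH and SETH denote the Exponential Time Hypothesis and its strong form.

**Theorem III.1.** *The following hold even when all sizes are $O(n)$.*

1. *Exact scheduling is W[2]-hard parameterized by $w$.*
2. *Under SETH, for every fixed $w\ge4$ and $\beta>0$, it cannot be solved in time $O(n^{w-2-\beta})$.*
3. *Under ETH, no algorithm finds a $(1+\varepsilon)$-approximation for all $\varepsilon$ in time $g(w)(n/\varepsilon)^{o(w)}$, for any computable $g$.*

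The construction lets each branch advance to a position of its choice. A large tensor then freezes all branches while the choices are tested.

**Proof.** We reduce from the following covering problem. Given sets $A_i(p)\subseteq\{1,\dots,d\}$ for $1\le i\le k$ and $1\le p\le N$, choose one set for each $i$ so that all $d$ elements are covered.

Put $\ell=kN$. Let $A_i(p)=\emptyset$ if $i=0$, $p=0$ or $p>N$. Let $\chi_i(p,c)$ be $1$ if $c\in A_i(p)$ and $0$ otherwise. The graph has the following operators, and every size or extra memory not specified is zero.

- *Loaders* $y_{i,p,c}$, for $0\le i\le k$, $1\le p\le\ell$ and $1\le c\le d$, form a path that ends in a start operator. The size of $y_{i,p,c}$ is
$$3+\chi_i(p,c)-\chi_i(p-1,c)-\chi_i(p,c-1)+\chi_i(p-1,c-1)\ \ge 1.$$
Let $Y$ be the sum of these sizes.
- For each $0\le i\le k$, a path of *selectors* $x_{i,1},\dots,x_{i,\ell}$ follows the start operator. Selector $x_{i,p}$ reads $y_{i,p,c}$ for all $c$. It has size $p$ and extra memory $Y+\ell+1-p$.
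- A path $z_0,\dots,z_{d+1}$ also follows the start operator. The output of $z_0$ has size $Y+\ell$ and is also read by $z_{d+1}$. For $1\le c\le d$, operator $z_c$ reads every $y_{i,p,c}$, and $z_{c+1}$ has extra memory $3c\ell+1$.
- A final operator reads $z_{d+1}$ and all $x_{i,\ell}$.

The width is $k+2$. The graph has $n=\Theta(k^2Nd)$ operators and $O(n)$ edges. We claim that a cover exists if and only if $\mathrm{OPT}\le B:=2Y+2\ell$.

Suppose that the start operator, $p_i$ selectors of path $i$, and exactly $c$ of $z_1,\dots,z_d$ have run, and the final operator has not. Put $\sigma=\sum_i p_i$. The sizes of the released loaders telescope, so loaders and selectors together occupy
$$Y+\sigma-3c\sigma-\sum_i\chi_i(p_i,c). \tag{2}$$
Before $z_0$, a selector has stable footprint $2Y+\ell+1+\sigma$, which is at most $B$ exactly when $\sigma<\ell$. Between $z_0$ and $z_{d+1}$, a selector has stable footprint at least $B+1$. Thus, in a schedule of peak at most $B$, the $p_i$ are constant during this period and $\sigma\le\ell$. For $1\le c\le d$, the stable footprint of $z_{c+1}$ is
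$$B+(3c-1)(\ell-\sigma)+1-\sum_i\chi_i(p_i,c). \tag{3}$$
Hence the sets $A_i(p_i)$ cover every $c$. Those that were added as padding are empty and can be replaced arbitrarily.

Conversely, given a cover $p_1,\dots,p_k$, put $p_0=\ell-\sum_{i\ge1}p_i$. Run the loaders and the start operator, advance each selector path to $p_i$, run $z_0,\dots,z_{d+1}$, and finish. The operators $z_0$ and $z_1$ have footprint $B$, and (3) is at most $B$. After $z_{d+1}$, (2) is at most $Y$, so each remaining operator has footprint at most $2Y+\ell+1\le B$. This proves the claim.

Dominating Set is the case in which the $A_i(p)$ are the closed neighborhoods of a graph. It is W[2]-hard, and under ETH it has no $g(k)N^{o(k)}$ algorithm [8]. This gives statement 1. It also gives statement 3, since $B=O(n)$ and $\varepsilon=1/(B+1)$ decides whether $\mathrm{OPT}\le B$.

For statement 2, split the $\nu$ variables of a CNF formula into $k=w-2$ groups, as in [9]. Let $A_i(p)$ be the clauses satisfied by the $p$-th assignment of group $i$. Then $N=2^{\lceil\nu/k\rceil}$, and an $O(n^{k-\beta})$ algorithm decides satisfiability in time $2^{(1-\beta/k)\nu}$ times a polynomial. ∎

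These instances need precision $1/\Theta(n)$. The next section shows that precision is what makes them hard.

## IV. Fusion-based Network Scheduling

We first rewrite the problem in terms of cuts. We then solve it exactly by block fusion, bound the number of blocks in terms of the budget, and make the budget small by rounding. The last subsection treats partitioning.

### A. Cut Formulation

**Definition 4 (Cut Instance).** A cut instance is a partial order on $V$ with a family of tensors. Tensor $\tau$ has a size $s(\tau)>0$ and a set $H(\tau)\subseteq V$ of at least two operators. It *meets* a set if $H(\tau)$ does. It is *live* at $X$ if it meets both $X$ and $V\setminus X$. Now $t(X)$ denotes the total size of the live tensors, and the peak of a schedule is the maximum of $t$ over its prefixes.

The indicator that $\tau$ is live equals $1-[H(\tau)\subseteq X]-[H(\tau)\cap X=\emptyset]$. Both brackets are supermodular, so $t$ satisfies (1). Also $t\ge0$ and $t(\emptyset)=t(V)=0$.

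**Lemma IV.1.** *Every computation graph can be converted to a cut instance with $2n$ operators, the same width and the same optimum. Schedules convert back without increasing the peak.*

**Proof.** Replace $v$ by two operators $v'<v''$, and put $u''<v'$ whenever $u$ is an ancestor of $v$. For each tensor, let $H$ contain both copies of its producer and of its readers. Add a tensor of size $e(v)$ on $\{v',v''\}$. Discard tensors of size zero.

In any schedule we may move $v''$ to just after $v'$. This does not increase the peak, because every tensor containing $v''$ also contains $v'$. Once all pairs are adjacent, $t$ after $v'$ is the stable footprint of $v$, and $t$ after $v''$ is no larger. ∎

From now on we work with cut instances, and $n$ is their number of operators.

### B. Block Fusion with Optimality Guarantee

In this subsection and the next, sizes are positive integers and $K\ge1$ is an integer budget. A state is *cheap* if $t(X)\le K$. At most $K$ tensors are live at a cheap state. A pair of cheap states $S\subseteq T$ is *passable* if $T$ can be reached from $S$ through cheap states, one operator at a time.

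We use a standard uncrossing argument; see [6], [10]–[13].

**Lemma IV.2.** *Let $S\subseteq T$ be cheap, and let $M$ minimize $t$ on $[S,T]$. Then $(S,T)$ is passable if and only if $(S,M)$ and $(M,T)$ are.*

**Proof.** Sufficiency is clear. For necessity, let $X$ run through a cheap path from $S$ to $T$. Then $X\cap M$ runs from $S$ to $M$ and $X\cup M$ runs from $M$ to $T$, each gaining at most one operator per step. Both lie in $[S,T]$, so both have footprint at least $t(M)$. By (1), both have footprint at most $t(X)$. ∎

**Definition 5 (Block).** A block is a tuple $(S,v,u,T)$ with $S\subset T$, where $v$ and $u$ are distinct operators of the *body* $P=T\setminus S$. The sets $S$, $S+v$, $T-u$ and $T$ must be cheap states, and
$$t(X)>t(S)\quad\text{for all states } S\subsetneq X\subseteq T-u, \tag{B1}$$
$$t(X)>t(T)\quad\text{for all states } S+v\subseteq X\subsetneq T. \tag{B2}$$
The block is *good* if $(S+v,T-u)$ is passable.

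If the body runs with $v$ first and $u$ last, every intermediate footprint exceeds those at both ends. This is a strict form of the fusion condition of [1], without the isolation requirement.

The definition has a useful symmetry. Reversing the partial order and complementing all states preserves $t$. It maps the block to $(V\setminus T,u,v,V\setminus S)$ and exchanges (B1) with (B2).

Given a block, choose a maximal chain $M_1\subsetneq\dots\subsetneq M_r$ of minimizers of $t$ on $[S+v,T-u]$. Put $M_0=S$ and $M_{r+1}=T$. For $0\le i\le r$, a *child at $i$* is a tuple $(M_i,v',u',M_{i+1})$ such that:

- $v'$ and $u'$ are distinct operators of $M_{i+1}\setminus M_i$;
- $M_i+v'$ and $M_{i+1}-u'$ are cheap states;
- $v'=v$ if $i=0$, and $u'=u$ if $i=r$.

**Theorem IV.3.** *Every child is a block with a smaller body. A block is good if and only if it has a good child at every $i$ with $|M_{i+1}\setminus M_i|\ge2$.*

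In other words, every good block is obtained by fusing smaller good blocks and single operators.

**Proof.** The states $M_1,\dots,M_r$ are cheap because $S+v$ is. Since $r\ge1$, every child has a smaller body.

For $i=0$, the child inherits (B1) from its parent. For $i\ge1$, a state with $M_i\subsetneq X\subseteq M_{i+1}-u'$ lies in $[S+v,T-u]$. It is not a minimizer, since the chain is maximal. Hence $t(X)>t(M_i)$, which is (B1). Condition (B2) is symmetric.

By repeated use of Lemma IV.2, the parent is good exactly when all the pairs
$$(S+v,M_1),\ (M_1,M_2),\ \dots,\ (M_r,T-u)$$
are passable. If $|M_{i+1}\setminus M_i|=1$, the corresponding pair is trivially passable. Otherwise, choosing the first and last operator of a path shows that it is passable exactly when some child at $i$ is good. ∎

The whole graph is treated in the same way. Take a maximal chain $\emptyset=M_1\subsetneq\dots\subsetneq M_r=V$ of minimizers on $[\emptyset,V]$, and define children at $1\le i<r$ as above. The same proof shows that they are blocks. It also shows that $\mathrm{OPT}\le K$ exactly when every gap of at least two operators has a good child.

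**Definition 6 (Signature).** The signature of a block consists of $P$, $v$, $u$, $t(S)$, and two bits for each tensor meeting $P$. The bits record whether the tensor meets $S$ and whether it meets $V\setminus T$.

For $Z\subseteq P$, the set $S\cup Z$ is a state exactly when $Z$ is closed under ancestors within $P$. The signature determines $t(S\cup Z)$, since tensors that miss $P$ keep their status. So an order of $P$ that stays within the budget for one block does so for every block with the same signature. This justifies the table in Algorithm 1.

**Algorithm 1: Fuse$(S,v,u,T)$**

1. If the signature is in the table, return its entry.
2. Compute $M_0,\dots,M_{r+1}$.
3. For each $i$, if $M_{i+1}\setminus M_i$ is a single operator, let $\pi_i$ be that operator. Otherwise call Fuse on the children at $i$, and let $\pi_i$ be any order returned.
4. Store and return $\pi_0\pi_1\cdots\pi_r$, or *fail* if some $\pi_i$ does not exist.

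### C. Counting the Blocks

A body meets branch $Q_j$ in the segment of positions $S_j+1,\dots,T_j$. A priori this allows about $n^{2w}$ bodies. We show that one operator of a segment nearly determines the segment, and that known segments nearly determine an operator of another one.

**Lemma IV.4.** *For every $x\in Q_j$ there are sets $\mathcal L(x)$ and $\mathcal R(x)$, each of at most $wK$ integers, such that every block satisfies*
$$x\in P-u\ \Rightarrow\ S_j\in\mathcal L(x),\qquad x\in P-v\ \Rightarrow\ T_j\in\mathcal R(x).$$

**Proof.** Let $p$ be the position of $x$ on $Q_j$, and let $D$ be the intersection of all cheap states containing $x$. There is such a state, namely $V$. Since $D$ is the intersection of at most $w$ of them, (1) and $t\ge0$ give $t(D)\le wK$. For $0\le a\le p$ define
$$h(a)=\min\{t(W): W\text{ a state},\ W\subseteq D,\ W_j\ge a\}.$$
This function is nondecreasing and takes integer values in $[0,wK]$. Hence
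$$\mathcal L(x)=\{a<p: h(a)<h(a+1)\}$$
has at most $wK$ elements.

Consider a block with $x\in P-u$. Then $a:=S_j<p$, and $D\subseteq T-u$ because $T-u$ is cheap and contains $x$. Let $W$ attain $h(a+1)$. We have $S\subsetneq S\cup W\subseteq T-u$, so (B1) gives $t(S\cup W)>t(S)$. By (1), $t(S\cap W)<t(W)$. Since $(S\cap W)_j=a$, it follows that $h(a)<h(a+1)$.

The set $\mathcal R(x)$ is obtained by symmetry. ∎

**Theorem IV.5.** *For fixed $v$ and $u$, the blocks $(S,v,u,T)$ have at most $(9w^3K^3)^w$ distinct bodies.*

**Proof.** We reconstruct $P$ one branch at a time and count the choices.

*Start.* On the branch $Q_j$ of $v$, the segment begins at $v$. Either it ends there, or the next operator $x$ lies in $P-v$ and $T_j\in\mathcal R(x)$. This gives at most $wK+1$ possibilities. The branch of $u$ is symmetric.

*Candidates.* Suppose we know the part $P_1$ of $P$ on some set of branches, with $v,u\in P_1$. Suppose that $P_2=P\setminus P_1$ is nonempty. For each remaining branch $Q_k$, list the following operators, where they exist:

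- (a) the last operator of $Q_k$ that precedes some operator of $P_1$;
- (b) the first operator of $Q_k$ that follows some operator of $P_1$;
- (c) the first and last operators of $H(\tau)\cap Q_k$, for the first $2K+1$ tensors $\tau$ that meet both $P_1$ and $Q_k$.

In (c) we use a fixed order of the tensors, and take all of them if there are fewer. The list depends only on $P_1$ and $k$, and has at most $4K+4$ entries. We claim that some list contains an operator of $P_2$.

*Case 1: some $y\in P_2\cap Q_k$ is comparable with an operator of $P_1$.* Suppose $y$ precedes it. Candidate (a) lies in $T$, because $T$ is a state containing $P_1$. It is not in $S$, because it is $y$ or follows $y$. So it lies in $P_2$. If $y$ follows an operator of $P_1$, candidate (b) works by symmetry.

*Case 2: no operator of $P_1$ is comparable with one of $P_2$.* Then $S\cup P_1$ and $S\cup P_2$ are states. Condition (B2) applies to the first and (B1) to the second, so
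$$t(S\cup P_1)+t(S\cup P_2)>t(T)+t(S).$$
Some tensor $\tau$ therefore contributes more to the left side than to the right. A tensor that misses $P_1$ or $P_2$ contributes equally to both sides, so $\tau$ meets both sets. Also $\tau$ is not live at both $S$ and $T$. As it meets $P$, this means that $H(\tau)\cap S=\emptyset$ or $H(\tau)\subseteq T$.

Choose $k$ such that $\tau$ meets $P_2\cap Q_k$. If $H(\tau)\cap S=\emptyset$, the first operator of $H(\tau)\cap Q_k$ lies in $P_2$. If $H(\tau)\subseteq T$, the last one does. So the claim holds if $\tau$ is among the tensors used in (c).

Otherwise (c) uses $2K+1$ tensors. One of them is live at neither $S$ nor $T$. Since it meets $P$, all its operators lie in $P$, and its candidates lie in $P_2$. This proves the claim.

*Count.* In each round we either stop, or choose a branch, a candidate $x\in P_2$, and the two ends of its segment. Since $x\notin\{v,u\}$, Lemma IV.4 applies to both ends. A round therefore has at most
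$$1+w(4K+4)(wK)^2\le9w^3K^3$$
outcomes. The start has at most $(wK+1)^2\le 9w^3K^3$ outcomes, and at most $w-1$ rounds are needed. ∎

**Theorem IV.6.** *In time $(2wK)^{O(w)}\,\mathrm{poly}$, one can find a schedule of peak at most $K$ or decide that none exists.*

**Proof.** Fix $v$, $u$ and a body $P$. Only tensors meeting both $P$ and $V\setminus P$ can have a nonzero bit in the signature. Each of them is live at $S$ or at $T$, so there are at most $2K$.

Which of them meet $S$ is determined by comparing each $S_j$ with their first positions on $Q_j$. This gives at most $(2K+1)^w$ patterns, and the same holds for $V\setminus T$. By Theorem IV.5, the number of signatures is at most
$$n^2\,(9w^3K^3)^w\,(K+1)\,(2K+1)^{2w}.$$
Run Algorithm 1 on the children of the whole graph. It is correct by Theorem IV.3. It expands each signature at most once, and an expansion takes polynomial time and makes at most $nw^2$ calls. ∎

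### D. Tensor Size Rounding

Rounding every size in the same direction fails, because arbitrarily many small tensors may be live together. We use randomized rounding, as in cut sparsification [15], and derandomize it by conditional expectations [14]. Derandomizing over all states would take $n^{\Theta(w)}$ time, so we first enclose the sets of live tensors between members of a small family.

**Theorem IV.7.** *Consider a cut instance with rational sizes, and let $1/\eta\ge10$ be an integer. In time $(w/\eta)^{O(w)}\,\mathrm{poly}$, one can compute nonnegative integer sizes $\hat s$ and an integer $K\le(w/\eta)^{O(1)}\log n$ such that the new footprint $\hat t$ satisfies, for every state $X$,*
$$t(X)\le1\ \Rightarrow\ \hat t(X)\le K\ \Rightarrow\ t(X)\le1+6\eta.$$

**Proof.** Put $\gamma=\eta/w$ and $\delta=\gamma/(2w)$. Write $s(F)$ for the total size of a set $F$ of tensors. Give each tensor a *home* operator in $H(\tau)$.

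*The family.* Fix a branch $Q_i$ and a position $0\le a\le|Q_i|$. For each branch $Q_j$ and $0\le b\le|Q_j|$, define two sets of tensors:

- $F_j^+(b)$ contains those whose home is among the first $a$ operators of $Q_i$ and which meet $Q_j$ after position $b$;
- $F_j^-(b)$ contains those whose home is on $Q_i$ after position $a$ and which meet the first $b$ operators of $Q_j$.

If $X_i=a$, the tensors live at $X$ with home on $Q_i$ form the set
$$\Lambda_i=\bigcup_j\big(F_j^+(X_j)\cup F_j^-(X_j)\big). \tag{4}$$
As $b$ varies, each of these $2w$ families is nested. Divide each family into classes by the value of $\min(\lfloor s(F)/\delta\rfloor,\,2/\delta)$, and keep the smallest and largest set of each class. Let $\mathcal F$ contain, for every $(i,a)$, all unions of one kept set from each of the $2w$ families. Then
$$|\mathcal F|\le(n+w)(4/\delta+2)^{2w}.$$

*The rounding.* Put $q=3\gamma^{-2}\lceil\log_2(4|\mathcal F|)\rceil$ and $K=(1+3\eta)q$. This $K$ is an integer of the stated size. We find $\hat s$ such that
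$$|\hat s(F)/q-s(F)|\le\gamma\max(1,s(F))\quad\text{for all }F\in\mathcal F. \tag{5}$$
Round each $q\,s(\tau)$ independently to an adjacent integer, preserving its expectation. The variance of $\hat s(F)$ is at most $q\,s(F)$. By Bernstein's inequality, $F$ violates (5) with probability at most $2e^{-\gamma^2q/3}\le1/(2|\mathcal F|)$. So the expected number of violations is at most $1/2$.

The distribution of a sum of independent Bernoulli variables can be computed exactly by dynamic programming. We can therefore fix the sizes one by one without increasing the conditional expectation. At the end there is no violation.

*First implication.* Suppose $t(X)\le1$. Each set in (4) has size at most $1$. Replace it by the largest set of its class, which adds less than $\delta$. We obtain $F\in\mathcal F$ with $F\supseteq\Lambda_i$ and $s(F)\le s(\Lambda_i)+\gamma\le2$. By (5), $\hat s(\Lambda_i)/q\le s(\Lambda_i)+3\gamma$. Summing over $i$ gives $\hat t(X)\le K$.

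*Second implication.* Suppose $\hat t(X)\le K$. Replace each set in (4) by the smallest set of its class, obtaining $F\in\mathcal F$ with $F\subseteq\Lambda_i$. If $s(F)\ge2$, then (5) gives $\hat s(F)\ge2(1-\gamma)q>K$, which is impossible. Hence $s(F)<2$, no set is in a top class, and each replacement loses less than $\delta$. Thus
$$s(\Lambda_i)\le s(F)+\gamma\le\hat s(\Lambda_i)/q+3\gamma.$$
Summing over $i$ gives $t(X)\le1+6\eta$. ∎

**Proof of Theorem I.1.** Apply Lemma IV.1. We may assume that there are $m\ge1$ tensors, with largest size $s_{\max}$. Every tensor is live at some point of every schedule, so $s_{\max}\le\mathrm{OPT}\le m\,s_{\max}$. Put $\eta=1/\lceil10/\varepsilon\rceil$.

Try $\lambda=s_{\max}(1+\eta)^i$ for $i=0,1,\dots$ in turn. For each $\lambda$, divide the sizes by $\lambda$ and round them by Theorem IV.7. Discard tensors of size zero, keep the partial order, and apply Theorem IV.6. Stop at the first success.

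By the first implication of Theorem IV.7, every $\lambda\ge\mathrm{OPT}$ succeeds. So we stop after $O(1+\eta^{-1}\log m)$ trials with $\lambda\le(1+\eta)\mathrm{OPT}$. By the second implication, the schedule found has peak at most $(1+6\eta)\lambda\le(1+\varepsilon)\mathrm{OPT}$.

Each trial takes time $(w/\eta)^{O(w)}(\log n)^{O(w)}\,\mathrm{poly}$. The inequality $x^k\le k^ke^x$ gives $(\ln n)^k\le k^kn$. Hence $(\log n)^{O(w)}\le(2w)^{O(w)}n$, and the total time is as claimed. ∎

### E. Graph Partitioning with an Approximation Guarantee

The preceding argument uses the fact that the footprint is a sum over tensors. Partitioning needs only submodularity, at the price of a worse dependence on $\varepsilon$.

**Theorem IV.8.** *Let $f$ be a nonnegative integer-valued submodular function on the states of a partial order of width $w$, given by an oracle. A schedule minimizing the maximum of $f$ within a factor $1+\varepsilon$ can be found in time $(2w)^{O(w/\varepsilon)}$ times a polynomial in $n$ and the bit length of the values.*

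A *piece* is a pair of states $S\subsetneq T$. A state *separates* the piece if it contains some but not all of $T\setminus S$. Given an estimate $\lambda$, put $\delta=\varepsilon\lambda/(4w+2)$. Run Algorithm 2 on the piece $(\emptyset,V)$ with $\mathcal I=[\emptyset,V]$.

**Algorithm 2: Partition$(S,T,\mathcal I)$**

1. If $T\setminus S$ is a single operator, return it.
2. For each pair $v\ne u$, with $v$ minimal and $u$ maximal in $T\setminus S$:
   - Let $\mathcal J=\{X\in\mathcal I: v\in X,\ u\notin X\}$ and $\mu=\min_{\mathcal J}f$. Skip the pair if $\mathcal J$ is empty or $\mu>\lambda$.
   - Start with the piece $(S,T)$. While some current piece $(S',T')$ is separated by some $W\in\mathcal J$ with $f(W)\le\mu+\delta$, cut that piece at $(S'\cup W)\cap T'$.
   - Call Partition on each final piece with interval $\mathcal J$. If all calls succeed, concatenate their orders.
3. Return the order of least peak, or *fail* if there is none.

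**Proof.** *Time.* In a recursive call, every state of the new $\mathcal J$ separates the piece and lies in the parent's $\mathcal J$. So $\mu$ exceeds the parent's value by more than $\delta$. The depth is therefore $O(\lambda/\delta)=O(w/\varepsilon)$. Each level multiplies the total size of the pieces by at most $w^2$, and each call does polynomial work.

*Peak.* Suppose $\lambda\ge\mathrm{OPT}$ and fix an optimal schedule. In each call, consider the pair $v,u$ that comes first and last among $T\setminus S$ in this schedule. By induction, $\mathcal J$ contains every prefix of the optimal schedule that separates the piece. Hence $\mu\le\mathrm{OPT}$, and these choices produce a schedule.

Let $X\ne\emptyset,V$ be a prefix of that schedule. It arises from a nested sequence of pieces cut by states $W_1,\dots,W_k$, with the last cut creating $X$. Then
$$X=\phi_1(\phi_2(\cdots\phi_{k-1}(W_k)\cdots)),$$
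where $\phi_i(Z)=Z\cap W_i$ if the next piece is the earlier half, and $\phi_i(Z)=Z\cup W_i$ otherwise. Indeed, on both sides, the membership of an operator is decided by the first cut that removes it from the current piece, or by $W_k$ if no earlier cut does. Deleting any of the other maps does not change its membership.

On each branch, mark the last operator in $X$ and the first operator outside $X$. Keep only the maps that decide a marked operator; there are at most $2w$. The shortened expression is a state that agrees with $X$ on all marked operators, so it equals $X$.

The intervals $\mathcal J$ are nested and closed under union and intersection. So the argument $Z$ of each kept map $\phi_i$ lies in the interval from which $W_i$ was chosen. Both $f(Z\cap W_i)$ and $f(Z\cup W_i)$ are then at least $f(W_i)-\delta$. By (1), $f(\phi_i(Z))\le f(Z)+\delta$. Therefore
$$f(X)\le f(W_k)+2w\delta\le\mathrm{OPT}+(2w+1)\delta=\mathrm{OPT}+\varepsilon\lambda/2.$$

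Finally, try $\lambda=1,2,4,\dots$ until $\lambda$ is at least the peak of an arbitrary schedule, and keep the best result. If $\mathrm{OPT}\ge1$, some trial has $\mathrm{OPT}\le\lambda\le2\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, the trial $\lambda=1$ has peak below $1$, and hence zero. ∎

## V. Comparison of Guarantees

Table I compares worst-case guarantees. The lower bound of Theorem III.1 shows that the first row cannot be improved substantially while remaining exact for all sizes.

**Table I. Guarantees for memory-aware scheduling.**

| Method | Graphs | Ratio | Time |
|---|---|---|---|
| Dynamic programming [2] | all | $1$ | $(n/w+1)^w\,\mathrm{poly}$ |
| Linearization [6] | series-parallel, out-degree $d$ | $1$ | $2^{O(d\log d)}\,\mathrm{poly}$ |
| Recursive separators (see [6]) | all | $O(\log^{3/2}n)$ | $\mathrm{poly}$ |
| Theorem IV.6 | all | $1$ | $(2w\,\mathrm{OPT})^{O(w)}\,\mathrm{poly}$ |
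| **Theorem I.1** | all | $1+\varepsilon$ | $(w/\varepsilon)^{O(w)}\,\mathrm{poly}$ |

For fixed $\varepsilon$, Theorem I.1 runs in polynomial time up to $w=O(\log n/\log\log n)$. The dynamic program has a polynomial bound only for constant $w$.

The proof applies to every cut instance. It therefore gives the same approximation scheme for register sufficiency and for the weighted cutwidth of acyclic graphs of width $w$. It also covers the FIFO stack-up problem [16] with $w$ conveyors.

## VI. Related Work

**Exact scheduling.** Trees and series-parallel graphs are solvable in polynomial time when each tensor has one reader [10], [17]. With shared tensors, both cases are strongly NP-hard [6]. Other exact algorithms take as parameter the number of registers [19], or the treewidth together with the numeric budget [20]. For FIFO stack-up, Gurski et al. [16] give a dynamic program with the number of conveyors in the exponent of the input size. Van Bevern et al. [21] prove W[2]-hardness in the width for makespan problems.

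**Fusion and linearization.** The closest earlier results are the fusion theorem of Zhong et al. [1], from which our blocks derive, and the linearization theorem of Jin et al. [6]. Both concern isolated sub-graphs. Fradet et al. [18] give further local transformations that preserve the optimum. Blocks need no isolation, because their signature records the relevant part of their context.

**Submodular methods.** Splitting an order at a minimum cut, as in Lemma IV.2, is established in scheduling [6], [10] and in graph layout [11]–[13]. Fomin et al. [20] use minimum cuts to certify lower bounds on the peak. The exchange step in Lemma IV.4 resembles the one used for important separators [22]. The rounding tools come from [14], [15].

## VII. Conclusion

With $w$ parallel branches, exact memory-aware scheduling takes time $n^{w\pm O(1)}$ under SETH. A schedule within a factor $1+\varepsilon$ can be found in time $(w/\varepsilon)^{O(w)}\,\mathrm{poly}$, whatever the wiring and tensor sizes. The results are worst-case bounds in the model of [1], without recomputation or fragmentation, and we have not optimized their constants or implemented the algorithms. It remains open whether the dependence on $w$ can be reduced to $2^{O(w)}$ for fixed $\varepsilon$.
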